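\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\numberwithin{equation}{section}
\numberwithin{proposition}{section}
\newcommand{\PP}{\mathcal P}
\newcommand{\UU}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\mf}{\Lambda_{\mathrm{mf}}}
\newcommand{\mix}{\Lambda_{\mathrm{mix}}}

\begin{document}

\title{Optimal Control for the Kuramoto Model on Long Horizons:\\
from the Liouville Equation to Mixtures of Mean-Field Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of $N$ identical noisy Kuramoto oscillators when the first marginal of the Liouville equation has to follow a time-independent target at quadratic cost. The controls are bounded in a Sobolev norm, and the bound is removed after $N\to\infty$. On horizons $1\ll T\ll\log N$, the optimal cost per unit time converges to that of the mean-field problem. On all horizons $T\gg\log N$, it converges to the least cost of a convex combination of time-periodic mean-field solutions that share one control. For every smooth, positive, nonconstant, $\pi$-periodic target density, the ratio of the second limit to the first tends to zero as the interaction control becomes cheap. When the two limits differ and the bound is large, optimal controls on the longer horizons destroy propagation of chaos. The main tool is a closing lemma, which turns finitely many recurrent, possibly unstable trajectories into attracting periodic ones by a common open-loop intervention of bounded cost.
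\end{abstract}

\section{Introduction}

Populations of oscillators often have to be kept in a prescribed collective state for a long time. Laser arrays and power grids should remain synchronized, whereas neural stimulation may aim to keep a population desynchronized or divided into clusters. We refer to \cite{acebron,monga} for applications. The standard description of such populations is the model of Kuramoto \cite{kuramoto}, in which the phases interact through the sine of their differences.

On a fixed time interval, a large noisy population is described by a mean-field equation, with quantitative error bounds \cite{JW}. Long times are more delicate. Without control, the phase of a synchronized population diffuses on times of order $N$ \cite{BGP}, and propagation of chaos holds uniformly in time only modulo rotations \cite{DT}.

In mean-field optimal control, the cost is usually the expectation of a function of the empirical measure, and the controller observes the particles. Sharp convergence rates are known for this problem \cite{DDJ,munoz}. Its long-time behavior is studied in \cite{CM}, and estimates uniform in the horizon are obtained under structural assumptions in \cite{BJ,turnpike}. The problem considered here is different: the control is fixed in advance, and the cost is a function of the averaged density.

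We work with the model of Sinigaglia, Braghin and Berman \cite{SBB}. Let $S^1=\mathbb R/2\pi\mathbb Z$, $D>0$ and $\alpha\in\mathbb R$. The density of oscillators solves
\begin{equation}\label{pde}
\partial_tq-D\partial_\theta^2q+\partial_\theta\big(q(u_1+u_2w[q])\big)=0,
\qquad w[q](\theta)=\int_{S^1}\sin(\theta'-\theta-\alpha)\,q(d\theta').
\end{equation}
The function $u_1(t,\theta)$ controls the velocity and $u_2(t,\theta)$ controls the strength of the interaction. The underlying particle system is
\begin{equation}\label{sde}
d\theta_i=\big(u_1(t,\theta_i)+u_2(t,\theta_i)w[\mu^N_t](\theta_i)\big)dt+\sqrt{2D}\,dW_i,
\qquad \mu^N_t=\frac1N\sum_{i=1}^N\delta_{\theta_i(t)},
\end{equation}
with independent Brownian motions $W_i$. Its joint density solves the Liouville equation
\begin{equation}\label{liouville}
\partial_tq^N-D\sum_{i=1}^N\partial_{\theta_i}^2q^N
+\sum_{i=1}^N\partial_{\theta_i}\Big(q^N\Big(u_1(t,\theta_i)+\frac{u_2(t,\theta_i)}N\sum_{j=1}^N\sin(\theta_j-\theta_i-\alpha)\Big)\Big)=0.
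\end{equation}
The initial data are $q(0)=q_0$ and $q^N(0)=q_0^{\otimes N}$. We write $q^{N;1}=\E\mu^N$ and $q^{N;2}$ for the first two marginals.

Let $\|\cdot\|$ be the norm of $L^2(S^1)$. Given a target $z$ and positive weights $\alpha_r,\alpha_t,\beta_1,\beta_2$, put
\begin{gather*}
L(\rho,u)=\frac{\alpha_r}2\|\rho-z\|^2+\frac{\beta_1}2\|u_1\|^2+\frac{\beta_2}2\|u_2\|^2,\\
\mathcal J_N(u)=\int_0^TL(q^{N;1},u)\,dt+\frac{\alpha_t}2\|q^{N;1}(T)-z\|^2 .
\end{gather*}
The functional $\mathcal J$ is defined in the same way with $q$ in place of $q^{N;1}$. Fix $2<p<\infty$, and let $\UU_M$ be the set of pairs $u=(u_1,u_2)$ with $\|u_i(t)\|_{W^{1,p}(S^1)}\le M$ for almost every $t$. A \emph{control} is an element of some $\UU_M$. The optimal costs per unit time are
\[
V_N^M(T)=\frac1T\inf_{\UU_M}\mathcal J_N,\qquad V^M(T)=\frac1T\inf_{\UU_M}\mathcal J .
\]

Chen, Wang and Zhidkova \cite{CWZ} introduced $\mathcal J_N$. They proved that it has minimizers and that $V_N^M(T)\to V^M(T)$ for fixed $T$ and $M$. Jung and Kim \cite{JK} obtained an analogous result on the sphere. The estimates of \cite{CWZ} grow exponentially in $T$. They leave open whether the mean-field problem is the right limit when the target has to be maintained for a long time. We show that in general it is not, and we identify the problem that replaces it.

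A \emph{periodic mixture} consists of an $S$-periodic control $u$, for some $S>0$, finitely many $S$-periodic probability solutions $\rho_1,\dots,\rho_k$ of \eqref{pde} with this same control, and weights $\omega_j>0$ of sum one. Its cost is
\[
\frac1S\int_0^SL\Big(\sum_{j=1}^k\omega_j\rho_j(t),u(t)\Big)dt .
\]
Let $\mix$ be the infimum of this cost over all periodic mixtures, and let $\mf$ be the infimum over those with $k=1$. A periodic solution is \emph{attracting} if the period map at least halves the $H^{-1}$ distance to its initial value, for all nearby probability measures.

Our main result is the following.

\begin{theorem}\label{main}
Let $q_0\in H^1(S^1)$ be a probability density, and let $z\in L^\infty(S^1)$ be independent of time.
\begin{enumerate}
\item[(i)] If $T_N/\log N\to\infty$, then
\[
\lim_{M\to\infty}\limsup_{N\to\infty}\big|V_N^M(T_N)-\mix\big|=0 .
\]
\item[(ii)] If $T_N\to\infty$ and $T_N/\log N\to0$, then
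\[
\lim_{M\to\infty}\limsup_{N\to\infty}\big|V_N^M(T_N)-\mf\big|=0
=\lim_{M\to\infty}\limsup_{T\to\infty}\big|V^M(T)-\mf\big| .
\]
\item[(iii)] The infima $\mix$ and $\mf$ do not change if all the periodic solutions are required to be attracting.
\end{enumerate}
\end{theorem}

No smallness, convexity or stability is assumed. Since $T_N$ may grow arbitrarily fast, (i) also covers the case in which $T\to\infty$ before $N\to\infty$. The two limits can be far apart, for example when the target consists of two clusters in antiphase.

\begin{theorem}\label{gap}
Let $z\in C^2(S^1)$ be a positive, nonconstant, $\pi$-periodic probability density, and fix $D,\alpha,\alpha_r,\beta_1$. There are $c,C>0$ such that, for all small $\beta_2$,
\[
\mix\le C\beta_2^{3/4},\qquad \mf\ge c\beta_2^{1/2}.
\]
Moreover, for any data as in Theorem \ref{main} with $\mix<\mf$, any sufficiently large $M$, and $T_N/\log N\to\infty$, the minimizers of $\mathcal J_N$ in $\UU_M$ satisfy
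\begin{equation}\label{nochaos}
\liminf_{N\to\infty}\frac1{T_N}\int_0^{T_N}\big\|q^{N;2}-q^{N;1}\otimes q^{N;1}\big\|_{L^1}\,dt>0 .
\end{equation}
\end{theorem}

We do not identify the limit in (i) for a fixed $M$, nor the limit when $T_N$ is comparable to $\log N$.

The idea of the proof and the plan of the paper are as follows. \textbf{Section 2} contains estimates for fixed controls. They imply that on each bounded time window $q^{N;1}$ is close to an average of mean-field solutions, which leads to a lower bound for the cost. The difficulty is to attain this bound. The solutions in the average need not be periodic or stable, and the particles leave an unstable solution within a time of order $\log N$. The controller cannot observe this, and does not even know which solution is being followed.

In \textbf{Section 3} we show that the interaction can replace the missing observation: controlled flow maps approximate prescribed nonlinear maps in $C^1$. In \textbf{Section 4} we prove the closing lemma. Closing a trajectory of length $S$ requires exponential precision in $S$, while the cost of the intervention must be $o(S)$. We obtain this precision from one fixed family of controls, by combining a degree argument with an exponential dichotomy proved in the Appendix. In \textbf{Section 5} we amplify the microscopic noise so as to choose among the resulting attractors with prescribed probabilities, in time $O(\log N)$. Both theorems are proved in \textbf{Section 6}.

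Several of these steps have predecessors. Interpolation and uniform approximation of maps between measures are studied, for other dynamics, in \cite{AL,GRR,FNC}. We need a version for \eqref{pde} that includes derivatives and parameters. Steering onto a stable manifold goes back to \cite{OGY}. The closing of recurrent orbits and the creation of sinks from tangencies are ideas from smooth dynamics \cite{mane,newhouse}. To our knowledge, the long-horizon limit of the Liouville control problem has not been determined before.

\section{Mean Field Limit for Fixed Control Functions}

Let $\PP$ be the set of probability measures on $S^1$. Solutions of \eqref{pde} are weak solutions with values in $\PP$. Let $H$ be the space of real distributions $y=\partial_\theta Y$, where $Y\in L^2(S^1)$ has mean zero, with the $H^{-1}$ norm $|y|=\|Y\|$. The distance $|\mu-\nu|$ metrizes weak convergence on $\PP$ and is dominated by the total variation distance. Also, $\|w[y]\|_{C^1}\le C|y|$. We denote by $P_K$ the projection onto the frequencies $1\le|l|\le K$, and by $H_K\subset H$ its range.

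\begin{lemma}\label{smooth}
Let $\rho$ be a probability solution of $\partial_t\rho=D\partial_\theta^2\rho-\partial_\theta(b\rho)$ with $b$ bounded. Then $\|\rho(t)\|\le C(1+t^{-1/4})$. For $t\ge1$ we also have $\|\rho(t)\|_{H^{1/2}}\le C$ and $\rho(t)\ge1/C$. The constant depends only on $D$ and on the bound for $b$ during the last unit of time before $t$.
\end{lemma}

\begin{proof}
By a time shift it is enough to take $t\le1$. The operator $\partial_\theta e^{tD\partial_\theta^2}$ has norm at most $Ct^{-3/4}$ from $L^1$ to $L^2$ and from $L^2$ to $H^{1/2}$. Two applications of Duhamel's formula give the upper bounds. For the lower bound, lift the equation to $\mathbb R$. On bounded time intervals, the fundamental solution of an equation with bounded drift is bounded below by a Gaussian \cite{aronson}.
\end{proof}

The lemma applies to \eqref{pde}. It also applies to $q^{N;1}$, with $b$ the conditional expectation of the drift of the first particle given its phase. By interpolation, probability densities in a bounded subset of $H^{1/2}$ satisfy
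\begin{equation}\label{interp}
\|\rho-\tilde\rho\|+|L(\rho,u)-L(\tilde\rho,u)|\le C|\rho-\tilde\rho|^{1/3}.
\end{equation}

Let $F_t:\PP\to\PP$ be the flow map of \eqref{pde} from time $0$ to time $t$. The difference of two solutions $\tilde\rho$ and $\rho$ solves
\begin{equation}\label{lin}
\partial_ty=D\partial_\theta^2y-\partial_\theta\big(by+\tilde\rho u_2w[y]\big),\qquad b=u_1+u_2w[\rho].
\end{equation}
For $\tilde\rho=\rho$ this is the linearized equation. We denote its propagator on $H$ by $\dd F_t(\rho(0))$.

\begin{lemma}\label{flow}
For each $M$ there are $C,\lambda\ge1$ such that, for $u\in\UU_M$, the map $F_t$ is differentiable on $\PP$ with derivative $\dd F_t$, and
\[
\|\dd F_t(\mu)\|\le Ce^{\lambda t},\qquad
\|\dd F_t(\mu)-\dd F_t(\nu)\|\le Ce^{\lambda t}|\mu-\nu|
\]
in the operator norm of $H$. Both $F_t$ and $\dd F_t$ depend continuously on $u$ in the supremum norm.
\end{lemma}

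\begin{proof}
Add a source $\partial_\theta f$ to \eqref{lin} and take the scalar product with $y$ in $H$. Since $\tilde\rho$ has mass one and $\|Y\|_{L^\infty}\le C\|y\|$, we obtain
\[
\frac d{dt}|y|^2+D\|y\|^2\le C|y|^2+C\|f\|^2 .
\]
For $f=0$ this bounds differences and linearized solutions in $L^\infty_tH\cap L^2_tL^2$, with exponential growth. Put $g=\tilde\rho-\rho$. The Taylor remainder solves the linearized equation with $f=-u_2g\,w[g]$. The difference of two linearized solutions with the same initial value solves it with $f=\pm u_2(w[g]\tilde y+g\,w[\tilde y])$, where $\tilde y$ is one of them. The first bound controls these sources in $L^2_tL^2$, and Gr\"onwall's inequality gives the claims. A small change of $u$ produces a source that is small in $L^2_tL^2$, by Lemma \ref{smooth} and the first bound.
\end{proof}

The next estimate is a form of the relative entropy method \cite{JW,jabir} that allows deterministic initial phases.

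\begin{proposition}\label{chaos}
Let $u\in\UU_M$ and let the initial phases in \eqref{sde} be independent. Then $\rho(t)=F_t(\E\mu_0^N)$ satisfies
\[
\E|\mu_t^N-\rho(t)|^2\le\frac{Ce^{Ct}}N,
\]
where $C$ depends only on $M$, $p$ and $D$.
\end{proposition}

\begin{proof}
Let $\mathbb Q$ be the law of $N$ independent diffusions with the same initial phases and drift $u_1+u_2w[\rho]$. The average of their laws at time $t$ is $\rho(t)$. Under $\mathbb Q$, the mean-zero primitive of $\mu^N_t-\rho(t)$ is at each point an average of independent, centered, bounded variables. The inequalities of Hoeffding and Jensen give $\E_{\mathbb Q}\exp(cN|\mu^N_t-\rho(t)|^2)\le2$ with a universal $c>0$.

Let $\mathcal H(t)$ be the relative entropy of the law of \eqref{sde} on $[0,t]$ with respect to $\mathbb Q$. The entropy inequality and Girsanov's theorem give
\[
cN\,\E|\mu^N_t-\rho(t)|^2\le\mathcal H(t)+\log2,\qquad
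\mathcal H(t)\le CN\int_0^t\E|\mu^N_s-\rho(s)|^2ds .
\]
We conclude by Gr\"onwall's inequality.
\end{proof}

\section{Approximation of Maps by Controlled Flows}

Let $\Delta_n$ be the simplex of probability vectors in $\mathbb R^n$. The result of this section is the following.

\begin{proposition}\label{univ}
Let $\Xi$ be a compact convex subset of a Euclidean space, let $r\ge1$, and let $\nu_1,\dots,\nu_d\in\PP$. Let $f$ be a smooth map from a neighborhood of $\Xi\times P_r\PP$ to $\Delta_d$, and put
\[
\Phi_\xi(\mu)=\sum_{l=1}^df_l(\xi,P_r\mu)\,\nu_l .
\]
For every $\varepsilon>0$ there are $\tau>0$ and a Lipschitz map $\xi\mapsto u^\xi\in L^\infty(0,\tau;W^{1,p})^2$ whose flow maps $G_\xi$ at time $\tau$ satisfy
\[
|G_\xi(\mu)-\Phi_\xi(\mu)|+\|\dd G_\xi(\mu)-\dd\Phi_\xi(\mu)\|\le\varepsilon
\qquad\text{for all }\xi\in\Xi,\ \mu\in\PP .
\]
\end{proposition}

The idea is to concentrate the mass at finitely many points and to let the interaction decide how mass is passed from each point to the next.

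\begin{proof}
Given distinct points $\vartheta_1,\dots,\vartheta_n$ in cyclic order, called \emph{wells}, we identify $m\in\Delta_n$ with $\sum_im_i\delta_{\vartheta_i}$. Indices of wells are taken modulo $n$. We consider families of maps indexed by $\xi$ and defined either on $\PP$ or on a compact subset of such a simplex. In the second case derivatives are taken along the simplex. A family is \emph{realizable} if it can be approximated on its domain as in the statement.

Uniform $C^1$ limits of realizable families are realizable. So are compositions. Indeed, choose first the controls for the outer family. By Lemma \ref{flow} their flow maps have bounded Lipschitz derivatives on all of $\PP$, so it suffices to approximate the inner family closely enough.

\medskip\noindent\emph{Step 1: transport.}
Let $\varphi$ be a monotone map of the circle of degree one. At its points of continuity it is a limit of smooth diffeomorphisms. Each of these is the time-one map of a smooth time-dependent vector field $v$. Under the control $u_1=s^{-1}v(t/s,\theta)$, $u_2=0$ on $[0,s]$, an oscillator follows that diffeomorphism with mean error $O(\sqrt s)$, by Gr\"onwall's inequality. Thus the push-forward by $\varphi$ is a limit of flow maps that are linear Markov operators. The convergence is uniform on $\PP$ if $\varphi$ is continuous. In general it is uniform on densities with a common $L^\infty$ bound.

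For linear maps on a simplex, uniform convergence implies $C^1$ convergence. We can therefore merge adjacent wells and move wells to any positions in the same cyclic order. In particular, realizability of a map between simplices does not depend on the positions of the wells.

Let $E_n:\PP\to\Delta_n$ be the heat flow $e^{D\partial_\theta^2}$ followed by projection to the nearest of $n$ equally spaced wells. The heat flow corresponds to $u=0$, and it maps $\PP$ and the unit ball of $H$ to bounded subsets of $L^\infty$. Hence $E_n$ is realizable, and $E_n\to e^{D\partial_\theta^2}$ in $C^1$. Its range is a compact subset of the interior of $\Delta_n$.

\medskip\noindent\emph{Step 2: splitting a well.}
Let $\sigma$ be the standard Gaussian distribution function. Let $A\in\mathbb R$ and let $c$ depend smoothly on $\xi$. Starting from $m\in\Delta_n$, apply on $[0,s]$ the constant control
\[
u_1=c\sqrt{2D/s},\qquad u_2=A\sqrt{2D/s}.
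\]
All displacements are $O(\sqrt s)$ in mean. An oscillator in well $i$ is therefore displaced by
\[
\sqrt{2Ds}\,\big(c+Aw[m](\vartheta_i)+\zeta+o(1)\big),
\]
where $\zeta$ is a standard Gaussian and the error tends to zero in mean as $s\to0$. Insert a new well just after well $i$. Take a continuous monotone map that collapses a fixed neighborhood of each other well onto that well, sends $[\vartheta_i-\ell,\vartheta_i]$ to $\vartheta_i$, and sends $[\vartheta_i+s,\vartheta_i+\ell]$ to the new well. Here $\ell>0$ is small and fixed. Apply this map as in Step 1, with an error that vanishes with $s$. The resulting flow maps converge uniformly to the map that transfers the fraction $\sigma(c+Aw[m](\vartheta_i))$ of well $i$ to the new well.

The convergence holds in $C^1$. To see this, note that on $[0,s]$ a first derivative $y$ of the solution with respect to $m$ satisfies, by Duhamel's formula,
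\[
\|y(t)\|_{TV}\le C+Cs^{-1/2}\int_0^t(t-t')^{-1/2}\|y(t')\|_{TV}\,dt' .
\]
After rescaling time, the singular Gr\"onwall inequality bounds $y$ independently of $s$. The second derivatives then satisfy an inequality of the same form. The subsequent Markov operator does not increase total variation. The flow maps are thus bounded in $C^2$, and interpolation gives $C^1$ convergence.

Now fix $j\ne i$ and place well $j$ so that $a=\sin(\vartheta_j-\vartheta_i-\alpha)+\sin\alpha\ne0$. Let the remaining wells tend to $\vartheta_i$, each from the side required by the cyclic order. Then $w[m](\vartheta_i)\to am_j-\sin\alpha$. After renaming the constants, the following operation is realizable:
\begin{equation}\label{gate}
\text{move the fraction }\sigma(Am_j+c)\text{ of well }i\text{ to a new well just after it.}
\end{equation}
With $A=0$ we can split off any fraction in $(0,1)$ that depends smoothly on $\xi$.

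\medskip\noindent\emph{Step 3: flows on the simplex.}
Put $\psi(y)=\prod_{j=1}^n\sigma(y_j)$, and fix $A>0$ and $c\in\mathbb R^n$. Split off the fraction $h$ of well $i$ into a new well, the \emph{carrier}. For $j=1,\dots,n$ in turn, apply \eqref{gate} to the carrier with fraction $\sigma(A(m_j-c_j))$, merge what stays behind into well $i$, and take the new well as the carrier. Finally merge the carrier into well $i+1$. Before this last merge, the mass of well $i$ has changed by at most $h$ and the other masses have not changed. We have therefore realized a map that is smooth in $(m,h)$ and has the form
\[
m\mapsto m+h\,m_i\,\psi(A(m-c))(\mathbf e_{i+1}-\mathbf e_i)+O(h^2).
\]
Compositions of such maps give a consistent one-step scheme for the equation
\begin{equation}\label{ode}
\dot m=\sum_im_i\,g_i(\xi,m)(\mathbf e_{i+1}-\mathbf e_i),
\end{equation}
whenever each $g_i$ is a finite combination of functions $\psi(A(\cdot-c))$ with positive coefficients that are smooth in $\xi$. The scheme preserves $\Delta_n$ and converges in $C^1$. Hence the time-one map of \eqref{ode} is realizable.

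On the hyperplane $\sum_jy_j=0$ we have $\min_jy_j\le-\max_j|y_j|/n$, so $\psi$ is a positive Schwartz function there. After normalization, $\psi(A\,\cdot)$ is an approximate identity as $A\to\infty$. Convolving with it and taking Riemann sums, we see that the combinations above approximate every smooth positive $g_i$ in $C^1(\Delta_n)$, uniformly in $\xi$. So all smooth positive $g_i$ are allowed in \eqref{ode}.

Near a compact subset of the interior of $\Delta_n$, every smooth tangent vector field $v$ has the form \eqref{ode}: take $g_i=(C-\sum_{l\le i}v_l)/m_i$ with $C$ large. Its time-one map is thus realizable on any compact set whose trajectories stay in the interior.

\medskip\noindent\emph{Step 4: arbitrary maps.}
Let $\mathcal C$ be a compact subset of the interior of $\Delta_n$. Let $\Theta_\xi(m)$ be smooth near $\Xi\times\mathcal C$, with values in the interior of $\Delta_n$. Split each well into $n$ equal parts $x_{ij}=m_i/n$, ordered lexicographically. Denote the row sums of $x\in\Delta_{n^2}$ by $\mathsf r(x)$ and its column sums by $\mathsf s(x)$.

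The field $v_{ij}=\mathsf r_i(\mathsf r_j-1/n)$ conserves $\mathsf r=m$ and leads in unit time to $x_{ij}=m_im_j$. From there, the field $v_{ij}=(\Theta_{\xi,i}(\mathsf s)-\mathsf s_i)\mathsf s_j$ conserves $\mathsf s=m$ and leads to $x_{ij}=\Theta_{\xi,i}(m)m_j$. Both trajectories are segments in the interior. Merging each row gives $\Theta_\xi(m)$, so $\Theta_\xi$ is realizable on $\mathcal C$.

Finally, choose $\nu_l^n\to\nu_l$ with positive masses on the $n$ equally spaced wells. For large $n$ take $\mathcal C=E_n\PP$ and
\[
\Theta_\xi(m)=\sum_lf_l\big(\xi,e^{-D\partial_\theta^2}P_rm\big)\nu_l^n .
\]
The backward heat flow acts here on the finite-dimensional space $H_r$. The families $\Theta_\xi\circ E_n$ are realizable and converge to $\Phi_\xi$ in $C^1$.
\end{proof}

\section{Optimal Control Problem for Several Mean-Field Solutions}

For integers $k,S\ge1$ define
\[
v_k^M(S)=\inf\int_0^SL\Big(\frac1k\sum_{j=1}^k\rho_j,u\Big)dt,\qquad
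\Lambda_k^M=\liminf_{S\to\infty}\frac{v^M_k(S)}S .
\]
The infimum is over $u\in\UU_M$ and solutions $\rho_1,\dots,\rho_k$ of \eqref{pde} with control $u$ and arbitrary initial values. The main result of this section is the closing lemma.

\begin{proposition}\label{closing}
For all $k$, $M$ and $\varepsilon_0>0$, there is a periodic mixture of at most $k$ distinct attracting solutions whose cost is at most $\Lambda_k^M+\varepsilon_0$. Its control belongs to $\UU_{M'}$ for some $M'$.
\end{proposition}

We use the following dichotomy, which is proved in the Appendix.

\begin{lemma}\label{dich}
For each $M$ there are $C_0,K_0\ge1$ with the following property. Let $K\ge K_0$, and put $P=P_K$, $Q=I-P$ and $\gamma=D(K+\frac12)^2$. If $u\in\UU_M$, $S\ge0$, and $y$ solves \eqref{lin} on $[0,S]$, then
\[
\sup_{0\le t\le S}e^{\gamma t}|y(t)|\le C_0\big(|Qy(0)|+e^{\gamma S}|Py(S)|\big).
\]
\end{lemma}

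\begin{proof}[Proof of Proposition \ref{closing}]
\emph{Step 1: a recurrent trajectory.}
Let $\mathcal X$ be the set of all $(u,\rho_1,\dots,\rho_k)$ as above on $[0,\infty)$. We use weak-$*$ convergence for $u$ and locally uniform convergence in $\PP$ for the $\rho_j$. The solutions are equicontinuous because their drifts are bounded. By Lemma \ref{smooth}, convergent solutions also converge strongly in $L^2_{\rm loc}([0,\infty);L^2)$, so we may pass to the limit in \eqref{pde}. Thus $\mathcal X$ is compact and metrizable. The unit time shift is continuous on $\mathcal X$, and the cost on $[0,1]$ is bounded and lower semicontinuous.

Take almost minimizers of $v_k^M(S)$ along a sequence realizing $\Lambda_k^M$, extended by $u=0$. The averages of the Dirac masses at their first $S$ shifts accumulate at an invariant probability measure with mean cost at most $\Lambda_k^M$. By the theorems of Birkhoff and Poincar\'e, some recurrent point of $\mathcal X$ has asymptotic average cost at most $\Lambda_k^M$.

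Merge the components of this point that coincide, which may decrease $k$. We obtain $u\in\UU_M$, weights $\omega_j$, solutions $\rho_j$ with distinct initial values, and times $S_n\to\infty$ such that
\begin{equation}\label{rec}
\rho_j(S_n)\to\rho_j(0),\qquad
\lim_{n\to\infty}\frac1{S_n}\int_0^{S_n}L\Big(\sum_j\omega_j\rho_j,u\Big)dt\le\Lambda_k^M ,
\end{equation}
where the right-hand side refers to the original $k$. By recurrence and Lemma \ref{smooth}, each $\rho_j(0)$ is bounded below by a positive constant. Let $F_t$ be the flow of $u$.

\medskip\noindent\emph{Step 2: a fixed family of interventions.}
With $\lambda$ from Lemma \ref{flow}, fix $K\ge K_0$ such that $\gamma\ge6\lambda$. Let
\[
\Xi=\big\{\xi=(a_j,B_j)_{j\le k}:\ a_j\in H_K,\ B_j\in\mathcal L(H_K),\ |a_j|\le\eta,\ \|B_j\|\le\eta\big\}.
\]
Choose $r\ge K$ such that the $P_r\rho_j(0)$ are distinct. Let $(\chi_j)$ be a smooth partition of unity on $H_r$ with $\chi_j=1$ near $P_r\rho_j(0)$, and put
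\[
\Phi_\xi(\mu)=\sum_j\chi_j(P_r\mu)\big(\rho_j(0)+a_j+B_jP(\mu-\rho_j(0))\big).
\]
There is a simplex $\Sigma\subset H_K$ with $0$ in its interior such that $\rho_j(0)+\Sigma\subset\PP$ for all $j$. Fix $\eta\le1$ so small that $a_j+B_jP(\mu-\rho_j(0))$ always lies in the interior of $\Sigma$. In barycentric coordinates, $\Phi_\xi$ has the form required in Proposition \ref{univ}. That proposition, with $\varepsilon=\eta/(8C_0^2)$, gives controls $u^\xi$ of duration $\tau$ with flow maps $G_\xi$.

This family does not depend on $n$, and neither do the constants below. Write $S=S_n$ with $n$ large, and set
\[
e_j=\rho_j(S),\qquad x_j=G_\xi(e_j),\qquad \mathsf B_j=\dd G_\xi(e_j),\qquad A_j(s)=\dd F_s(x_j).
\]
By \eqref{rec}, for all $\xi\in\Xi$,
\begin{equation}\label{near}
|x_j-\rho_j(0)-a_j|\le2\varepsilon,\qquad\|\mathsf B_j-B_jP\|\le\varepsilon .
\end{equation}

For $v\in H_K$, Lemma \ref{dich} gives $|v|\le C_0e^{\gamma S}|PA_j(S)v|$ and $|A_j(S)v|\le C_0|PA_j(S)v|$. Hence $PA_j(S)$ is invertible on $H_K$, and the operator
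\[
\Gamma_j=A_j(S)\big(PA_j(S)|_{H_K}\big)^{-1}:H_K\to H
\]
satisfies $P\Gamma_j=I$ and $\|\Gamma_j\|\le C_0$. It depends continuously on $\xi$, and \eqref{near} implies
\begin{equation}\label{near2}
\|\mathsf B_j\Gamma_j-B_j\|\le C_0\varepsilon .
\end{equation}
For $v\in H$, the vector $v'=v-(PA_j(S)|_{H_K})^{-1}PA_j(S)v$ satisfies $Qv'=Qv$ and $PA_j(S)v'=0$. Applying Lemma \ref{dich} to it, we obtain
\begin{equation}\label{rank}
\|A_j(S)-\Gamma_jPA_j(S)\|\le C_0e^{-\gamma S}.
\end{equation}

\medskip\noindent\emph{Step 3: choice of the parameter.}
For $0\le s\le S$ define
\[
\Psi_s(\xi)=\Big(P\big(F_s(x_j)-\rho_j(s)\big),\ PA_j(s)\mathsf B_j\Gamma_j\Big)_{j\le k}.
\]
This map is continuous in $(s,\xi)$ and takes values in the finite-dimensional space containing $\Xi$. Suppose that $\Psi_s(\xi)=0$. Lemma \ref{dich} on $[0,s]$, together with \eqref{near} and \eqref{near2}, gives
\[
|x_j-\rho_j(0)|\le C_0|Q(x_j-\rho_j(0))|\le2C_0\varepsilon,\qquad
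\|\mathsf B_j\Gamma_j\|\le C_0\|Q\mathsf B_j\Gamma_j\|\le C_0^2\varepsilon .
\]
It follows that $|a_j|\le\eta/2$ and $\|B_j\|\le\eta/2$. Thus no $\Psi_s$ vanishes on $\partial\Xi$.

By \eqref{near} and \eqref{near2}, each component of $\Psi_0(\xi)-\xi$ has norm at most $\eta/4$. So $\Psi_0$ has Brouwer degree one at $0$, and by homotopy $\Psi_S$ has a zero. Fix such a zero $\xi$. Lemma \ref{dich} now gives
\begin{equation}\label{shadow}
|F_t(x_j)-\rho_j(t)|\le e^{-\gamma t},\qquad0\le t\le S .
\end{equation}
Since $PA_j(S)\mathsf B_j\Gamma_j=0$, two applications of \eqref{rank} give
\begin{equation}\label{nil}
\|A_j(S)\mathsf B_jA_j(S)\|\le Ce^{(\lambda-\gamma)S}.
\end{equation}

\medskip\noindent\emph{Step 4: attracting periodic solutions.}
Put $R=F_S\circ G_\xi$. By Lemma \ref{flow}, the norm and the Lipschitz constant of $\dd R$ are at most $Ce^{\lambda S}$. By \eqref{shadow} and \eqref{nil},
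\[
|R(e_j)-e_j|\le e^{-6\lambda S},\qquad|R^2(e_j)-e_j|+\|(\dd R(e_j))^2\|\le Ce^{-5\lambda S}.
\]
Let $\mathcal B_j$ be the closed ball in $\PP$ with center $e_j$ and radius $e^{-4\lambda S}$. For $\mu\in\mathcal B_j$ we have $|R(\mu)-e_j|\le Ce^{-3\lambda S}$. Therefore
\[
\|\dd(R^2)(\mu)\|=\|\dd R(R(\mu))\,\dd R(\mu)\|\le\|(\dd R(e_j))^2\|+Ce^{-\lambda S}\le Ce^{-\lambda S}.
\]
For large $n$ the balls are disjoint, and $R^2$ maps each into the concentric ball of half the radius, with Lipschitz constant at most $1/2$. Its fixed points $e_j^*\in\mathcal B_j$ give distinct attracting solutions of period $2(\tau+S)$. Their common control alternates between $u^\xi$ and $u|_{[0,S]}$.

During each of the two phases of length $S$, the $j$-th solution is within $e^{-\gamma t}+Ce^{-2\lambda S}$ of $\rho_j(t)$, by \eqref{shadow} and Lemma \ref{flow}. The two phases of length $\tau$ have bounded cost. By Lemma \ref{smooth} and \eqref{interp}, the mixture with weights $\omega_j$ therefore has cost
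\[
\frac1{S+\tau}\Big(\int_0^SL\Big(\sum_j\omega_j\rho_j,u\Big)dt+O(1)\Big).
\]
The proposition follows from \eqref{rec} by taking $n$ large.
\end{proof}

\section{Preparation of Mixtures for the Liouville Equation}

We now use a deterministic control to make the particle system choose between macroscopic states with prescribed probabilities.

\begin{proposition}\label{prep}
Let $e_1,\dots,e_k\in\PP$, let $\omega_j>0$ have sum one, and let $\delta>0$. There are $M$ and $C$ with the following property. For every $N$ and every initial law of \eqref{sde}, some control in $\UU_M$ of duration $t_N\le C+C(k-1)\log N$ gives
\[
\mathbb P\big(|\mu^N_{t_N}-e_j|\le\delta\big)\ge\omega_j-CN^{-1/2},\qquad j=1,\dots,k .
\]
\end{proposition}

The proof keeps two outcomes possible while the controls producing them are brought together by bisection. It resembles the bivalence argument of \cite{FLP}.

\begin{proof}
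We may assume that $N$ is large. Put $Y(\mu)=2(k+1)\int\cos\theta\,d\mu$. For $0\le y\le k+1$, the density $\nu_y=\frac1{2\pi}(1+\frac y{k+1}\cos\theta)$ is affine in $y$ and satisfies $Y(\nu_y)=y$.

Let $h:\mathbb R\to[0,k+1]$ be smooth. Apply Proposition \ref{univ} to $\mu\mapsto\nu_{h(Y(\mu))}$, and then Proposition \ref{chaos}. We obtain a control $\langle h\rangle$, independent of $N$, which changes $Y=Y(\mu^N)$ to within $1/10$ of $h(Y)$. This holds from every configuration, except with probability $C/N$. We say that the system \emph{shows} $j$ if $|Y-j|\le1/10$.

Start with the constant function $h=1$. Suppose by induction that, for some $l<k$, the system shows $j$ with probability $\omega_j+O(N^{-1/2})$ for each $j<l$, and shows $l$ with probability $\omega_l+\dots+\omega_k+O(N^{-1/2})$. Choose functions $h^-$, $h^+$ and a smooth family $h_s$, $0\le s\le1$, all equal to $j$ on $[j-\frac1{10},j+\frac1{10}]$ for $j<l$, such that:
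\begin{itemize}
\item $h_s=l+s$ on $[l-\frac1{10},l+\frac1{10}]$, and $h^\pm\ge l$ on $[l-\frac1{10},\infty)$;
\item $h^-=l$ on $[l-\frac1{10},l+\frac12]$, and $h^-=l+1$ on $[l+\frac9{10},\infty)$;
\item $h^+=l$ on $[l-\frac1{10},l+\frac1{10}]$, and $h^+=l+1$ on $[l+\frac12,\infty)$.
\end{itemize}
By Proposition \ref{univ} we may take $\langle h_s\rangle$ Lipschitz in $s$. We apply $\langle h_s\rangle$ and then a word of $n$ controls $\langle h^\pm\rangle$. Put $\varepsilon_n=C(n+1)/N$. Whatever $s$ and the word are, a value $j<l$ is preserved except with probability $\varepsilon_n$.

Let $\mathbb P_s$ denote probabilities at the end of the word, conditioned on the system showing $l$ before $\langle h_s\rangle$ is applied. We always have $\mathbb P_s(Y\ge l-\frac1{10})\ge1-\varepsilon_n$. Put $\omega=\omega_l/(\omega_l+\dots+\omega_k)$. We construct a word of length $n$ and parameters with $|s-s'|=2^{-n}$ such that
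\begin{equation}\label{bis}
\mathbb P_s(\text{shows }l)\ge\omega-\varepsilon_n,\qquad
\mathbb P_{s'}(\text{shows }l+1)\ge1-\omega-\varepsilon_n .
\end{equation}
For $n=0$ take $s=0$ and $s'=1$. Given \eqref{bis}, let $s''$ be the midpoint. If $\mathbb P_{s''}(Y\le l+\frac12)\ge\omega$, append $\langle h^-\rangle$ and replace $s$ by $s''$. Otherwise $\mathbb P_{s''}(Y>l+\frac12)>1-\omega$, and we append $\langle h^+\rangle$ and replace $s'$ by $s''$. In both cases \eqref{bis} holds for $n+1$.

Stop at $n=\lceil\log_2N\rceil$. By Girsanov's theorem, the relative entropy of $\mathbb P_s$ with respect to $\mathbb P_{s'}$ is at most $CN|s-s'|^2\le C/N$. By Pinsker's inequality, both bounds in \eqref{bis} hold for the single parameter $s$, with error $O(N^{-1/2})$. This completes the induction step, which takes time $O(\log N)$.

After $k-1$ steps, apply Propositions \ref{univ} and \ref{chaos} once more. Use accuracy $\delta/2$ and the map $\mu\mapsto\sum_j\chi_j(Y(\mu))e_j$, where $(\chi_j)$ is a smooth partition of unity with $\chi_j=1$ on $[j-\frac1{10},j+\frac1{10}]$. All controls used come from finitely many bounded families that do not depend on $N$ or on the initial law.
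\end{proof}

\section{Proof of the Main Results}

We begin with a lower bound for the cost. Put
\[
\mathcal V_N=\frac1{T_N}\int_0^{T_N}\E|\mu^N_t-q^{N;1}(t)|^2dt .
\]
This quantity is bounded, because $\PP$ has finite diameter.

\begin{lemma}\label{lower}
For each $M$ there is $C$ such that, for all $k$, all $T_N\to\infty$ and all $u^N\in\UU_M$,
\[
\liminf_{N\to\infty}\Big(\frac{\mathcal J_N(u^N)}{T_N}+\frac Ck\,\mathcal V_N^{1/3}\Big)\ge\Lambda_k^M .
\]
\end{lemma}

\begin{proof}
Fix an integer $S$ and an interval $I=[t_0+1,t_0+S+1]\subset[1,T_N]$. Let $\rho$ be the random solution of \eqref{pde} with control $u^N$ and $\rho(t_0)=\mu^N_{t_0}$. Proposition \ref{chaos}, applied conditionally at time $t_0$, gives $\E|\mu_t^N-\rho(t)|^2\le C_S/N$ on $I$. For independent copies $\rho_1,\dots,\rho_k$ of $\rho$ we have
\begin{align*}
v_k^M(S)&\le\E\int_IL\Big(\frac1k\sum_j\rho_j,u^N\Big)dt
=\int_I\Big(L(\E\rho,u^N)+\frac{\alpha_r}{2k}\E\|\rho-\E\rho\|^2\Big)dt\\
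&\le\int_I\Big(L(q^{N;1},u^N)+\frac Ck\big(\E|\mu_t^N-q^{N;1}|^2\big)^{1/3}\Big)dt+C_SN^{-1/6}.
\end{align*}
The last line uses Lemma \ref{smooth} and \eqref{interp}, and $C$ does not depend on $S$. Sum over $t_0=0,S,2S,\dots$, divide by $T_N$ and use Jensen's inequality. The lower limit in the statement is then at least $v_k^M(S)/S$, for every $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
A periodic mixture with rational weights is a competitor for $v_k^M(S)$, for suitable $k$ and $M$ and all $S$: repeat each solution according to its weight. Its cost is continuous in the weights. Hence $\inf_{k,M}\Lambda_k^M\le\mix$ and $\inf_M\Lambda_1^M\le\mf$. Proposition \ref{closing} gives the reverse inequalities, even when only attracting solutions are allowed. This proves (iii), together with
\begin{equation}\label{ident}
\mix=\inf_{k,M}\Lambda_k^M,\qquad\mf=\inf_M\Lambda_1^M .
\end{equation}

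\emph{Lower bounds.} Fix $M$. Letting $k\to\infty$ in Lemma \ref{lower} and using \eqref{ident}, we get $\liminf_NV_N^M(T_N)\ge\mix$ whenever $T_N\to\infty$. If also $T_N=o(\log N)$, then $\mathcal V_N\le Ce^{CT_N}/N\to0$ by Proposition \ref{chaos}. The case $k=1$ then gives $\liminf_NV_N^M(T_N)\ge\mf$. Since $TV^M(T)\ge v_1^M(\lfloor T\rfloor)$, we also have $\liminf_TV^M(T)\ge\mf$.

\emph{Upper bounds.} Given $\varepsilon>0$, take a periodic mixture of distinct attracting solutions $\rho_j$, with control $u$, weights $\omega_j$ and cost at most $\mix+\varepsilon$. Let $\delta$ be so small that the closed balls of radius $\delta$ around the $\rho_j(0)$ are disjoint, and that the period map sends each into the concentric ball of radius $\delta/2$.

Use Proposition \ref{prep} with $e_j=\rho_j(0)$, and then apply $u$ for $\lfloor\sqrt N\rfloor$ periods. Repeat this cycle until time $T_N$. Each preparation is chosen according to the law at the start of its cycle, so the control is deterministic. It lies in a set $\UU_M$ with $M$ independent of $N$.

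If $\mu^N$ is in the $j$-th ball at the start of a period, Proposition \ref{chaos} shows that it is there at the end, except with probability $C/(N\delta^2)$. Hence, with probability $\omega_j+o(1)$, it is in that ball at the start of every period of a given cycle. Lemma \ref{flow} and Proposition \ref{chaos} now give
\[
\Big|q^{N;1}-\sum_j\omega_j\rho_j\Big|\le C\delta+o(1)
\]
throughout the periodic part of every cycle. After the first unit of time of that part, \eqref{interp} applies with a constant that depends on $u$ but not on $\delta$ or $M$, by Lemma \ref{smooth}.

The remaining times form a fraction $O(\log N/T_N+\log N/\sqrt N)$ of the horizon. By Lemma \ref{smooth}, the cost on each unit interval and the terminal cost are bounded. If $T_N/\log N\to\infty$, we obtain
\[
\limsup_{N\to\infty}V_N^M(T_N)\le\mix+\varepsilon+C\delta^{1/3},
\]
with $C$ independent of $\delta$. Since $V_N^M$ is nonincreasing in $M$, this proves (i).

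For (ii), use the same construction with one attracting solution of cost at most $\mf+\varepsilon$. For $k=1$ the preparation takes bounded time, so $T_N\to\infty$ suffices. For \eqref{pde} itself, Proposition \ref{univ} brings $q_0$ into the ball in bounded time, and the solution then converges to the periodic one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
\emph{Lower bound for $\mf$.} Let $\rho$ be a periodic solution of cost $\Lambda$. Put $e(t)=\|\rho(t)-z\|$, and write $\langle\cdot\rangle$ for the average over a period. As $z$ is $\pi$-periodic, $w[z]=0$, so $|w[\rho]|\le\min(1,Ce)$. Testing \eqref{pde} with $z$ gives
\[
D\|z'\|^2=\Big\langle\int_{S^1}\Big(D(\rho-z)z''+\rho\,(u_1+u_2w[\rho])z'\Big)d\theta\Big\rangle
\le C\big\langle e+(1+e)\|u_1\|+e\|u_2\|\big\rangle .
\]
The right-hand side is at most $C(\Lambda^{1/2}+\Lambda+\beta_2^{-1/2}\Lambda)$. Since $z$ is not constant, $\Lambda\ge c\beta_2^{1/2}$ for $\beta_2\le1$.

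\emph{Upper bound for $\mix$.} Let $z_*=z(\theta_0)$ be the minimum of $z$. Put $f=\operatorname{arcosh}(z/z_*)$ on $[\theta_0,\theta_0+\pi]$, and extend it by $f(\theta+\pi)=-f(\theta)$. This function is Lipschitz, because $|z'|^2\le2\|z''\|_{L^\infty}(z-z_*)$. The function $\rho=z_*e^f$ is a probability density, and $\frac12(\rho+\rho(\cdot+\pi))=z$. Moreover,
\[
\int_{S^1}\rho\sin(\theta-\theta_0)\,d\theta=z_*\int_{S^1}\sinh f\,\sin(\theta-\theta_0)\,d\theta>0 .
\]
Hence $w[\rho]$ is a nonzero sinusoid, with two antipodal simple zeros.

For small $\varepsilon$, flatten $f$ near these zeros and mollify it. We obtain a smooth function $f_\varepsilon$ with $f_\varepsilon(\cdot+\pi)=-f_\varepsilon$ and $|f_\varepsilon'|\le C$, which is constant within distance $\varepsilon$ of each zero. We can arrange that $|f_\varepsilon-f|\le C\varepsilon$ within distance $3\varepsilon$ of the zeros, and $|f_\varepsilon-f|\le\varepsilon^2$ elsewhere. The probability density $\rho_\varepsilon$ proportional to $e^{f_\varepsilon}$ satisfies
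\[
\|\rho_\varepsilon-\rho\|^2\le C\varepsilon^3,\qquad\|w[\rho_\varepsilon]-w[\rho]\|_{L^\infty}\le C\varepsilon^2 .
\]
Set $u_1=0$ and $u_2=Df_\varepsilon'/w[\rho_\varepsilon]$, with $u_2=0$ on the two flat intervals. Then $u_2$ is smooth and $\pi$-periodic, and $\|u_2\|^2\le C/\varepsilon$. Both $\rho_\varepsilon$ and $\rho_\varepsilon(\cdot+\pi)$ are stationary solutions for this control. Their mixture with equal weights costs at most $C(\varepsilon^3+\beta_2/\varepsilon)$. Take $\varepsilon=\beta_2^{1/4}$.

\emph{Loss of chaos.} Suppose that $\mix<\mf$. By Theorem \ref{main}(i), $\limsup_NV_N^M(T_N)<\mf$ for large $M$. Lemma \ref{lower} with $k=1$ and \eqref{ident} then force $\liminf_N\mathcal V_N>0$ for the minimizers. The squared norm of $H$ is given by a bounded kernel, so
\[
\E|\mu^N-q^{N;1}|^2\le\frac CN+C\big\|q^{N;2}-q^{N;1}\otimes q^{N;1}\big\|_{L^1}.
\]
This proves \eqref{nochaos}.
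\end{proof}

\appendix
\section{Appendix}

We prove Lemma \ref{dich}. At frequency $K$, the spectral gap of $\partial_\theta^2$ and the transport term are both of order $K$, so the transport is not a small perturbation. In the theory of inertial manifolds it is removed by a change of unknown \cite{KZ}. Our controls have no regularity in time, so we use a complex change of unknown adapted to the frequency $K$, in the spirit of the similarity principle \cite{vekua}.

\begin{proof}[Proof of Lemma \ref{dich}]
Subscripts denote Fourier coefficients and primes denote $\partial_\theta$. We normalize $\|\cdot\|$ here to be the $\ell^2$ norm of the coefficients. Up to a function of time, the mean-zero primitive $Y$ of $y$ solves
\[
\partial_tY=DY''-bY'+h,\qquad\sup_n|h_n|\le C\|Y\|,
\]
where $h=-\tilde\rho u_2w[y]$. The function $b$ is real, and $\|b(t)\|_{H^1}\le C$. Write $b=b_0+b^\flat+b^\sharp$, where $b^\flat$ contains the frequencies $0<|l|\le J$. Then $|b_l|\le C/|l|$ and $\|b^\sharp\|_{L^\infty}\le CJ^{-1/2}$. Constants $C$ do not depend on $J$, $K$ or $S$, and constants $C_J$ do not depend on $K$ or $S$.

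Let $\Pi$ be the projection onto positive frequencies and put $X=\Pi Y$, so that $Y=2\operatorname{Re}X$. The commutator $[\Pi,b^\flat]Y'$ involves only frequencies $|n|\le J$ of $Y$. Hence
\[
\partial_tX=DX''-(b_0+b^\flat)X'+\Pi h+g,\qquad\|g\|\le CJ^{-1/2}\|X'\|+C_J\|X\| .
\]

Put $\kappa=K+\frac12$, so that $\gamma=D\kappa^2$. Define $\phi=\sum_{0<|l|\le J}\phi_le^{il\theta}$ by
\[
\partial_t\phi=i\kappa(2D\phi'-b^\flat),\qquad\phi_l(0)=0\ \text{ for }l>0,\qquad\phi_l(S)=0\ \text{ for }l<0 .
\]
Each equation $\dot\phi_l=-2D\kappa l\phi_l-i\kappa b_l$ is solved in its stable direction of time, so $|\phi_l|\le C/l^2$. The Fourier coefficients of $e^{\pm\phi}$ therefore have $\ell^1$ norm at most $C$, and each $\theta$-derivative of $e^{\pm\phi}$ is bounded by some $C_J$.

The function $Z=e^{\gamma t-\phi}X$ has norm comparable to $e^{\gamma t}|y|$. A direct computation gives
\[
\partial_tZ=\gamma Z+DZ''-b_0Z'+(2D\phi'-b^\flat)(Z'-i\kappa Z)+\tilde h+\tilde g,
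\]
where $\sup_n|\tilde h_n|\le C\|Z\|$ and $\|\tilde g\|\le CJ^{-1/2}\|Z'\|+C_J\|Z\|$. Since $X$ has only positive frequencies, a frequency $n<0$ of $Z$ involves only frequencies below $n$ of $e^{-\phi}$. The negative-frequency part of $Z''$ thus has norm at most $C_J\|Z\|$, and we may change its sign at the price of changing $\tilde g$. We arrive at
\[
\dot Z_n=D(\kappa^2-n|n|)Z_n-inb_0Z_n+E_n,\qquad E=(2D\phi'-b^\flat)(Z'-i\kappa Z)+\tilde h+\tilde g .
\]

Let $d_n=|\kappa^2-n|n||$ and $\mathcal D=\sum_nd_n|Z_n|^2$. We have $d_n\ge\kappa/2$ and $d_n\ge(n-\kappa)^2/2$ for all $n\in\mathbb Z$. Consequently
\[
\|Z\|\le C\kappa^{-1/2}\mathcal D^{1/2},\qquad
\|Z'-i\kappa Z\|+\sum_n|Z_n|\le C\mathcal D^{1/2},\qquad
\|Z'\|\le C\kappa^{1/2}\mathcal D^{1/2}.
\]
If we choose first $J$ and then $K_0$ large, it follows that
\[
\sum_n|E_n||Z_n|\le\big(CJ^{-1/2}+C_J\kappa^{-1/2}\big)\mathcal D\le\frac D2\,\mathcal D .
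\]
Put $\mathcal E_-=\sum_{n<\kappa}|Z_n|^2$ and $\mathcal E_+=\sum_{n>\kappa}|Z_n|^2$. As $b_0$ is real,
\[
\frac d{dt}(\mathcal E_--\mathcal E_+)\ge D\mathcal D,\qquad\Big|\frac d{dt}\|Z\|^2\Big|\le3D\mathcal D .
\]
The first inequality gives $\mathcal E_-(0)+D\int_0^S\mathcal D\,dt\le\mathcal E_+(0)+\mathcal E_-(S)$. The second then gives
\[
\sup_{0\le t\le S}\|Z\|^2\le4\big(\mathcal E_+(0)+\mathcal E_-(S)\big).
\]
At $t=0$ the function $e^{-\phi}$ has only nonpositive frequencies. The frequencies above $\kappa$ of $Z(0)$ therefore come only from those of $X(0)$, and $\mathcal E_+(0)\le C|Qy(0)|^2$. At $t=S$ it has only nonnegative frequencies, so in the same way $\mathcal E_-(S)\le Ce^{2\gamma S}|Py(S)|^2$. This proves the lemma.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{acebron} J.~A. Acebr\'on, L.~L. Bonilla, C.~J. P\'erez Vicente, F.~Ritort, R.~Spigler, The Kuramoto model: a simple paradigm for synchronization phenomena, \emph{Rev. Mod. Phys.} 77 (2005).
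\bibitem{AL} A.~Agrachev, C.~Letrouit, Generic controllability of equivariant systems and applications to particle systems and neural networks, arXiv:2404.08289.
\bibitem{aronson} D.~G. Aronson, Non-negative solutions of linear parabolic equations, \emph{Ann. Scuola Norm. Sup. Pisa} 22 (1968).
\bibitem{BJ} E.~Bayraktar, J.~Jian, Uniform-in-time convergence and turnpike properties of linear-quadratic mean field control problems with common noise, arXiv:2601.07815.
\bibitem{BGP} L.~Bertini, G.~Giacomin, C.~Poquet, Synchronization and random long time dynamics for mean-field plane rotators, \emph{Probab. Theory Related Fields} 160 (2014).
\bibitem{CM} P.~Cardaliaguet, M.~Masoero, Weak KAM theory for potential MFG, \emph{J. Differential Equations} 268 (2020).
\bibitem{CWZ} L.~Chen, Y.~Wang, V.~Zhidkova, Optimal control for Kuramoto model: from many-particle Liouville equation to diffusive mean-field problem, arXiv:2504.09425.
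\bibitem{DDJ} S.~Daudin, F.~Delarue, J.~Jackson, On the optimal rate for the convergence problem in mean field control, \emph{J. Funct. Anal.} 287 (2024).
\bibitem{DT} F.~Delarue, A.~Tse, Uniform in time weak propagation of chaos on the torus, arXiv:2104.14973.
\bibitem{FLP} M.~J. Fischer, N.~A. Lynch, M.~S. Paterson, Impossibility of distributed consensus with one faulty process, \emph{J. ACM} 32 (1985).
\bibitem{FNC} T.~Furuya, N.~H. Nelsen, F.~Cole, Universal approximation of measure-to-measure operators by pushforwards, arXiv:2609.35483.
\bibitem{GRR} B.~Geshkovski, P.~Rigollet, D.~Ruiz-Balet, Measure-to-measure interpolation using Transformers, arXiv:2411.04551.
\bibitem{JW} P.-E. Jabin, Z.~Wang, Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels, \emph{Invent. Math.} 214 (2018).
\bibitem{jabir} J.-F. Jabir, Rate of propagation of chaos for diffusive stochastic particle systems via Girsanov transformation, arXiv:1907.09096.
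\bibitem{JK} J.~Jung, D.~Kim, Optimal control of diffusive mean-field models for swarming particles on the sphere, arXiv:2606.28886.
\bibitem{KZ} A.~Kostianko, S.~Zelik, Inertial manifolds for 1D reaction-diffusion-advection systems. Part II: periodic boundary conditions, \emph{Commun. Pure Appl. Anal.} 17 (2018).
\bibitem{kuramoto} Y.~Kuramoto, \emph{Chemical Oscillations, Waves, and Turbulence}, Springer, 1984.
\bibitem{mane} R.~Ma\~n\'e, An ergodic closing lemma, \emph{Ann. of Math.} 116 (1982).
\bibitem{monga} B.~Monga, J.~Moehlis, Phase distribution control of a population of oscillators, arXiv:1811.10562.
\bibitem{munoz} S.~Munoz, The optimal rate of convergence in mean field control via recoupled shadow flows, arXiv:2607.11062.
\bibitem{newhouse} S.~Newhouse, Diffeomorphisms with infinitely many sinks, \emph{Topology} 13 (1974).
\bibitem{OGY} E.~Ott, C.~Grebogi, J.~A. Yorke, Controlling chaos, \emph{Phys. Rev. Lett.} 64 (1990).
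\bibitem{SBB} C.~Sinigaglia, F.~Braghin, S.~Berman, Optimal control of velocity and nonlocal interactions in the mean-field Kuramoto model, arXiv:2109.07115.
\bibitem{turnpike} \emph{Turnpike-type chaoticity for mean field control problems}, preprint, arXiv:2612.50142.
\bibitem{vekua} I.~N. Vekua, \emph{Generalized Analytic Functions}, Pergamon Press, 1962.
\end{thebibliography}

\end{document}
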